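# Sharp Bounds for Kernel Density Estimators on Convex Classes, in Terms of the Minimax Risk

Claude

*Autonomous unpublished manuscript*

> **Abstract.** Let $\mathcal P$ be a convex, translation invariant class of square integrable densities on the line. Suppose that some estimator, of any kind, has mean integrated squared error (MISE) at most $r$ throughout $\mathcal P$ when given $m$ observations. We show that a kernel estimator based on $n$ observations then has MISE at most $Cmr(Lr+\delta+1/n)$ at every member of $\mathcal P$ with mass at least $1-\delta$ on some interval of length $L$. The constant $C$ is absolute, and $m$ and $n$ are arbitrary. If $\mathcal P$ is also closed under stretching, the sinc kernel suffices.
>
> In particular, a minimax rate $n^{-\gamma}$ with $1/2<\gamma<1$ forces the kernel rate $n^{-(2-1/\gamma)}$ on members whose support has bounded length. This exponent is best possible for every such $\gamma$, and the classes defined by the total variation of a derivative are extremal. Minimax rates of the form $(\log n)^\beta/n$ are attained by kernel estimators without loss, on members obeying a common polynomial tail bound.
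>
> **Key words:** *characteristic functions, convex classes, finite-sample bounds, linear estimators, max-MSE, minimax risk, sinc kernel*

## 1. Introduction

Hjort and Ushakov (1999) give finite-sample bounds for the MISE and the maximal mean squared error (max-MSE) of kernel density estimators. Their classes are defined by the total variation of a derivative or by the decay of the characteristic function, and they propose using the bounds to choose the sample size. Such a guarantee leaves open how much is lost by insisting on a kernel estimator.

For the squared error at one point, the answer is known for convex classes in general: linear estimators lose only a constant factor. See Donoho and Liu (1991), and Polyanskiy and Wu (2021) for a finite-sample version.

For the MISE the answers depend on special structure. In Gaussian noise, linear estimators lose a constant factor on orthosymmetric, quadratically convex sets (Donoho, Liu and MacGibbon, 1990). They lose at most a logarithm of the number of facets on symmetric polytopes (Javanmard and Zhang, 2012). On total variation classes and some Besov classes they lose a power of $n$ (Nemirovskii, Polyak and Tsybakov, 1985; Donoho, Johnstone, Kerkyacharian and Picard, 1996). The minimax risk of general classes can be described by metric entropy (Yang and Barron, 1999; Shrotriya and Neykov, 2022), but that description does not say what kernel estimators achieve.

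This article gives one inequality for all convex, translation invariant classes $\mathcal P$ of square integrable densities. If any estimator has MISE at most $r$ on $\mathcal P$ with $m$ observations, then a kernel estimator $p_n$ with $n$ observations satisfies

$$\mathrm{MISE}(p_n)\le C\,mr\Bigl(Lr+\delta+\frac1n\Bigr)\tag{1.1}$$

at every $p\in\mathcal P$ with mass at least $1-\delta$ on an interval of length $L$. No smoothness or boundedness is assumed.

For members with support of bounded length, the rate $n^{-\gamma}$ for the best estimator therefore implies the rate $n^{-(2-1/\gamma)}$ for a kernel estimator. The classical pair $n^{-2/3}$ and $n^{-1/2}$ for densities of bounded variation is thus the widest gap possible at that minimax rate.

Our argument has several ancestors. Hasminskii and Ibragimov (1990) bound the risk from above by Kolmogorov widths and from below by Bernstein widths. Pukhov (1979) showed that, for symmetric convex sets in Hilbert space, the ratio of the $d$-th widths is $O(\sqrt d)$. For symmetric sets in Gaussian white noise these ideas already lead to the exponent $2-1/\gamma$, although we have not seen that consequence stated. Classes of densities are not symmetric, their noise depends on the density, and an approximating subspace is not yet a kernel. The proof below deals with these three points.

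Section 2 contains the auxiliary results. Linear and kernel estimators are treated in Section 3, and the sinc kernel and the max-MSE in Section 4. Section 5 proves sharpness, and Section 6 discusses applications and limitations.

## 2. Auxiliary results, via information and determinants

Throughout, $\mathcal P$ is a class of square integrable densities. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2$, and $f$ for the characteristic function of $p$. An estimator is any measurable $L_2$-valued function $\hat p$ of an i.i.d. sample, and $\mathrm{MISE}(\hat p)=\mathrm E\|\hat p-p\|^2$. For an integer $m\ge1$ and a number $r>0$ we use the condition

> **(R)** Some estimator based on $m$ observations has MISE at most $r$ for every $p\in\mathcal P$.

If densities in $\mathcal P$ converge to $p$ in both $L_1$ and $L_2$, then Fatou's lemma along an almost everywhere convergent subsequence extends the bound in (R) to $p$. We may therefore take $\mathcal P$ to be closed under such limits.

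A kernel estimator is $p_n(x)=n^{-1}\sum_jK(x-X_j)$, with $K$ real and square integrable. The bandwidth is absorbed in $K$, which need not be a density. If $\varphi$ is the Fourier transform of $K$, then

$$\mathrm{MISE}(p_n)=\frac1{2\pi}\int\Bigl\{|f|^2|1-\varphi|^2+\frac1n|\varphi|^2(1-|f|^2)\Bigr\}\,dt.\tag{2.1}$$

This is formula (2.8) of Hjort and Ushakov (1999), and it holds for all such $K$ by Plancherel's identity. When $0\le\varphi\le1$ it gives

$$\mathrm{MISE}(p_n)\le\frac1{2\pi}\int(1-\varphi)|f|^2\,dt+\frac1{2\pi n}\int\varphi\,dt.\tag{2.2}$$

The first lemma is a form of the van Trees inequality (Gill and Levit, 1995). Let $\theta$ have density $\rho(\theta)=\prod_i\cos^2(\pi\theta_i/2)$ on $[-1,1]^N$. Since $\cos(\pi x/2)\le1-x^2$ on $[-1,1]$,

$$\mathrm E(1-\theta_i^2)^{-1}\le4/\pi.\tag{2.3}$$

**Lemma 1.** *Let (R) hold, and let $p_\theta=p_*+\sum_i\theta_ig_i$ belong to $\mathcal P$ for all $\theta\in[-1,1]^N$. Put $\Gamma_{ij}=\langle g_i,g_j\rangle$ and $J_{ij}(\theta)=\int g_ig_j/p_\theta$. If $M\succeq\pi^2I+m\,\mathrm EJ(\theta)$, then $r\ge\operatorname{tr}(\Gamma M^{-1})$.*

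**Proof.** For $\theta$ in the open cube, the $g_i$ vanish wherever $p_\theta$ does. Let $Z$ be the gradient in $\theta$ of $\log\{\rho(\theta)\prod_{j\le m}p_\theta(X_j)\}$. Then $\mathrm EZZ^{\mathsf T}=\pi^2I+m\,\mathrm EJ(\theta)\preceq M$. For the estimator in (R), integration by parts in $\theta_i$ gives $\mathrm E\,Z_i(\hat p-p_\theta)=g_i$.

Put $Y=\sum_{i,j}g_i(M^{-1})_{ij}Z_j$. Then $\mathrm E\langle\hat p-p_\theta,Y\rangle=\operatorname{tr}(\Gamma M^{-1})$ and $\mathrm E\|Y\|^2\le\operatorname{tr}(\Gamma M^{-1})$. Expanding $\mathrm E\|\hat p-p_\theta-Y\|^2\ge0$ proves the claim. $\square$

We write $u\otimes u$ for the operator $v\mapsto\langle u,v\rangle u$.

**Lemma 2.** *Let $\mathcal P$ be convex, and let (R) hold.*

*(a) For all $p,p'\in\mathcal P$ we have $\|p-p'\|^2\le45\,mr$.*

*(b) Suppose some $p_0\in\mathcal P$ satisfies $p_0\ge\kappa>0$ on a set $W$. Let $N\ge m\delta$, and let $p_i,p_i'\in\mathcal P$, $i=1,\ldots,N$, each have mass at most $\delta$ outside $W$. Put $u_i=p_i-p_i'$, $S=\sum_iu_i\otimes u_i$ and $\lambda=88\kappa N^2/m$. Then*

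$$\operatorname{tr}\{S(\lambda+S)^{-1}\}\le2mr/\kappa.$$

**Proof.** (a) Take $p_\theta=\frac12\{(1+\theta)p+(1-\theta)p'\}$ and $g=(p-p')/2$. By Cauchy–Schwarz, $g^2/p_\theta\le\frac12\{p/(1+\theta)+p'/(1-\theta)\}$, so $J(\theta)\le(1-\theta^2)^{-1}$. Lemma 1 and (2.3) give $\|p-p'\|^2\le4r(\pi^2+4m/\pi)\le45mr$.

(b) By convexity, $\mathcal P$ contains

$$p_\theta=\frac12p_0+\frac1{4N}\sum_{i=1}^N\{(1+\theta_i)p_i+(1-\theta_i)p_i'\},$$

for which $g_i=u_i/(4N)$. Let $a\in\mathbb R^N$. On $W$ we have $p_\theta\ge\kappa/2$, so $W$ contributes at most $(2/\kappa)a^{\mathsf T}\Gamma a$ to $a^{\mathsf T}J(\theta)a$. Outside $W$ we use the Cauchy–Schwarz bound

$$\frac{(\sum_ia_ig_i)^2}{p_\theta}\le\frac1{4N}\sum_ia_i^2\Bigl(\frac{p_i}{1+\theta_i}+\frac{p_i'}{1-\theta_i}\Bigr).$$

Integrating and applying (2.3), we obtain

$$\mathrm EJ(\theta)\preceq\frac2\kappa\Gamma+\frac{2\delta}{\pi N}I.$$

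Since $N\ge m\delta$ and $\pi^2+2/\pi<11$, Lemma 1 applies with $M=11I+(2m/\kappa)\Gamma$. The nonzero eigenvalues of $\Gamma$ are $\mu_j/(16N^2)$, where the $\mu_j$ are those of $S$. Hence

$$r\ge\sum_j\frac{\mu_j}{176N^2+2m\mu_j/\kappa}=\frac\kappa{2m}\sum_j\frac{\mu_j}{\lambda+\mu_j}.\qquad\square$$

The next lemma passes from a statement about all $N$-tuples to a single approximating subspace. It is a regularised version of the maximal volume argument used for widths and for D-optimal designs (Kiefer and Wolfowitz, 1960).

**Lemma 3.** *Let $\mathcal U$ be a nonempty bounded subset of a Hilbert space, let $\lambda,D>0$, and let $N\ge2D$ be an integer. Suppose that $\operatorname{tr}\{S(\lambda+S)^{-1}\}\le D$ whenever $S=\sum_{i=1}^Nu_i\otimes u_i$ with all $u_i\in\mathcal U$. Then there is a subspace $V$ with $\dim V\le2D$ and*

$$\operatorname{dist}^2(u,V)\le6\lambda D/N\quad\text{for all }u\in\mathcal U.$$

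**Proof.** The determinant $\Delta(S)=\det(I+S/\lambda)$ is bounded over all $N$-tuples. Put $\varepsilon=D/(2N)$, and choose a tuple for which $\sup\Delta\le(1+\varepsilon)\Delta(S)$.

The numbers $\ell_i=\langle u_i,(\lambda+S)^{-1}u_i\rangle$ sum to at most $D$. So $\ell_i\le D/N\le\frac12$ for some $i$. Let $S'=S-u_i\otimes u_i$. For any $u\in\mathcal U$, two applications of the rank one determinant formula give

$$\Delta(S'+u\otimes u)=\Delta(S)(1-\ell_i)\{1+\langle u,(\lambda+S')^{-1}u\rangle\}.$$

The left side is at most $(1+\varepsilon)\Delta(S)$. Since $S'\preceq S$, it follows that

$$\langle u,(\lambda+S)^{-1}u\rangle\le\langle u,(\lambda+S')^{-1}u\rangle\le\frac{\varepsilon+\ell_i}{1-\ell_i}\le\frac{3D}N.$$

Let $V$ be spanned by the eigenvectors of $S$ with eigenvalue above $\lambda$. Each contributes more than $\frac12$ to the trace, so $\dim V\le2D$. On $V^\perp$ we have $(\lambda+S)^{-1}\succeq1/(2\lambda)$, which gives the distance bound. $\square$

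The last lemma turns a subspace into a kernel, using the standard splitting of the frequency axis into lattices. Write $p^y=p(\cdot-y)$.

**Lemma 4.** *Let $V\subset L_2(\mathbb R)$ have finite dimension, and let $L>0$. There is an even function $\varphi$ with $0\le\varphi\le1$ and $(2\pi)^{-1}\int\varphi\le(\dim V)/L$ such that, for every square integrable density $p$,*

$$\frac1{2\pi}\int(1-\varphi)|f|^2\,dt\le\frac1L\int_0^L\operatorname{dist}^2(p^y,V)\,dy.$$

**Proof.** For $0\le\eta<2\pi/L$ put $t_j=\eta+2\pi j/L$, $j\in\mathbb Z$. For $u\in L_2$ with Fourier transform $\tilde u$, let $F_\eta u=(\tilde u(t_j))_j$. This sequence is in $\ell_2$ for almost all $\eta$, and

$$\frac1{2\pi}\int_0^{2\pi/L}\|F_\eta u\|^2\,d\eta=\|u\|^2.\tag{2.4}$$

Fix a basis of $V$. Let $P_\eta$ be the orthogonal projection of $\ell_2$ onto the complex span of the images of this basis under $F_\eta$. It is measurable in $\eta$, by the Gram–Schmidt formulae. Define $\varphi(t_j)=(P_\eta)_{jj}$. Then $0\le\varphi\le1$ and $\sum_j\varphi(t_j)\le\dim V$, which gives the bound on $\int\varphi$.

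We have $F_\eta p^y=(e^{it_jy}f(t_j))_j$, and the functions $y\mapsto e^{it_jy}$ are orthogonal on $[0,L]$. Therefore

$$\frac1L\int_0^L\|(I-P_\eta)F_\eta p^y\|^2\,dy=\sum_j\{1-\varphi(t_j)\}|f(t_j)|^2.$$

If $v^y$ is the projection of $p^y$ on $V$, the integrand on the left is at most $\|F_\eta(p^y-v^y)\|^2$. Integration over $\eta$ and (2.4) give the inequality. Finally, $|f|$ is even, so $\varphi$ may be replaced by its even part. $\square$

## 3. Linear and kernel estimators on convex classes

Lemmas 1–3 do not use the structure of the real line. The first theorem thus holds for densities on any $\sigma$-finite measure space.

**Theorem 1.** *Let $\mathcal P$ be convex, let (R) hold, and suppose some member of $\mathcal P$ is at least $\kappa>0$ on a set $W$. For each $\delta\ge0$ there is a subspace $V$ with $\dim V\le4mr/\kappa+1$ such that*

$$\operatorname{dist}^2(p,V)\le1056\,r\,(4mr/\kappa+m\delta+1)$$

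*for every $p\in\mathcal P$ with mass at most $\delta$ outside $W$.*

**Proof.** We may assume that such densities exist. Let $\mathcal U$ be the set of their differences, which is bounded by Lemma 2(a). Put

$$D=2mr/\kappa,\qquad N=\lceil\max(2D,m\delta)\rceil,\qquad\lambda=88\kappa N^2/m.$$

By Lemmas 2(b) and 3, a subspace of dimension at most $2D$ approximates all of $\mathcal U$ with squared error at most $6\lambda D/N=1056Nr$. Adjoin one of the densities to this subspace. $\square$

**Corollary.** *Let the conditions of Theorem 1 hold with $W$ the whole sample space, and let all members of $\mathcal P$ be bounded by $a$. Then an orthogonal series estimator based on $n$ observations has*

$$\mathrm{MISE}\le(4mr/\kappa+1)(1056\,r+a/n)\quad\text{throughout }\mathcal P.$$

Indeed, take $\delta=0$ and estimate the coefficients in an orthonormal basis of $V$ by sample means. Each has variance at most $a/n$.

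On the line, translation invariance replaces both the upper and the lower bound on the densities. Let $\mathcal P(L,\delta)$ consist of the members of $\mathcal P$ with mass at least $1-\delta$ on some interval of length $L$. From now on $C=10^6$.

**Theorem 2.** *Let $\mathcal P$ be convex and translation invariant, and let (R) hold. For all $L>0$ and $0\le\delta\le1$ there is an even function $\varphi$, with $0\le\varphi\le1$, such that*

$$\frac1{2\pi}\int\varphi\,dt\le114\,mr,\qquad\frac1{2\pi}\int(1-\varphi)|f|^2\,dt\le1056\,mr\,(114Lr+\delta)\tag{3.1}$$

*for all $p\in\mathcal P(L,\delta)$. The kernel estimator with transform $\varphi$ satisfies (1.1) for all $n\ge1$ and all $p\in\mathcal P(L,\delta)$.*

**Proof.** Apply Lemma 2(a) to $p$ and $p^y$, and let $y\to\infty$. This gives

$$\|p\|^2\le22.5\,mr\quad\text{for all }p\in\mathcal P.\tag{3.2}$$

Hence $\varphi=0$ works when $\delta>\frac12$. It also works when $\mathcal P(L,\delta)$ is empty.

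Otherwise, choose $p\in\mathcal P$ with mass at least $\frac12$ on $[0,L]$. By Cauchy–Schwarz $\|p\|^2\ge1/(4L)$, so (3.2) yields $1\le90Lmr$. The density

$$p_0=\frac1{3L}\int_{-L}^{2L}p^y\,dy$$

is a limit, in $L_1$ and $L_2$, of finite mixtures of translates of $p$. It therefore belongs to $\mathcal P$. It is at least $\kappa=1/(6L)$ on $W=[0,2L]$.

Theorem 1 now provides a subspace $V$ with $\dim V\le24Lmr+1\le114Lmr$. Its squared distance from every member of $\mathcal P$ with mass at least $1-\delta$ on $W$ is at most $1056\,mr(114Lr+\delta)$.

Any member of $\mathcal P(L,\delta)$ can be translated, without changing $|f|$, so that it has mass at least $1-\delta$ on $[0,L]$. Its further translates by $0\le y\le L$ have at least this mass on $W$. Lemma 4 gives (3.1), and (2.2) gives (1.1). $\square$

The right side of (2.2) is convex in $p$, so (1.1) also holds for mixtures of members of $\mathcal P(L,\delta)$.

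To state consequences for rates, let $(\mathrm R_\gamma)$ mean that (R) holds for every $m$ with $r=Am^{-\gamma}$, for some constant $A$. Let $Q_p(L)$ be the largest mass that $p$ gives to an interval of length $L$. For fixed $\alpha,B>0$, let $\mathcal P_{\alpha,B}$ consist of the $p\in\mathcal P$ with $1-Q_p(L)\le BL^{-\alpha}$ for all $L>0$. On this subclass we may take $L=r^{-1/(1+\alpha)}$, and (1.1) becomes

$$\mathrm{MISE}(p_n)\le C\,mr\{(1+B)r^{\alpha/(1+\alpha)}+1/n\}.\tag{3.3}$$

**Corollary 1.** *Let $\mathcal P$ be convex and translation invariant, and let $(\mathrm R_\gamma)$ hold with $\frac12<\gamma<1$.*

*(a) For all $L\ge1$ and $n\ge1$, a kernel estimator has*

$$\sup_{\mathcal P(L,0)}\mathrm{MISE}(p_n)\le2CA(A+1)\,\frac{(Ln)^{1/\gamma-1}}n.$$

*For fixed $L$ this is $O(n^{-(2-1/\gamma)})$.*

*(b) Uniformly on $\mathcal P_{\alpha,B}$, kernel estimators attain $O(n^{-1+(1+1/\alpha)(1/\gamma-1)})$.*

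**Proof.** For (a), take $m=\lceil(Ln)^{1/\gamma}\rceil$ in (1.1). For (b), take $m=\lceil n^{(1+1/\alpha)/\gamma}\rceil$ in (3.3). $\square$

Close to the parametric rate nothing is lost, not even a power of the logarithm.

**Corollary 2.** *Let $\mathcal P$ be convex and translation invariant, and let $\beta\ge0$.*

*(a) If the minimax MISE over $\mathcal P$ is $O((\log m)^\beta/m)$, then kernel estimators attain $O((\log n)^\beta/n)$ uniformly on the convex hull of $\mathcal P_{\alpha,B}$.*

*(b) Suppose that a single $p\in\mathcal P_{\alpha,B}$ satisfies $\int\min(|f|^2,1/n)\,dt\ge c(\log n)^\beta/n$ for some $c>0$ and all large $n$. Then the minimax MISE over $\mathcal P$ is at least $c'(\log m)^\beta/m$ for some $c'>0$ and all large $m$.*

**Proof.** (a) Take $m=\lceil n^{2+2/\alpha}\rceil$ in (3.3). Then $r^{\alpha/(1+\alpha)}=O(1/n)$ and $mr=O((\log n)^\beta)$.

(b) Let (R) hold. We may assume $r\le m^{-1/2}$, since otherwise the claim is immediate for large $m$. We have $\min(|f|^2,1/n)\le(1-\varphi)|f|^2+\varphi/n$. So the right side of (3.3) also bounds $(2\pi)^{-1}\int\min(|f|^2,1/n)\,dt$. With $n=\lfloor m^{\alpha/(2+2\alpha)}\rfloor$ this gives $c(\log n)^\beta\le2\pi C(2+B)\,mr$. $\square$

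## 4. The sinc kernel and the max-MSE

The kernel of Theorem 2 depends on the class. One further invariance lets us use the sinc kernel $\sin(x/h)/(\pi x)$, whose transform is the indicator of $[-1/h,1/h]$. Call $\mathcal P$ *closed under stretching* if it contains $s^{-1}p(x/s)$ whenever $p\in\mathcal P$ and $s\ge1$.

**Theorem 3.** *Let $\mathcal P$ be convex, translation invariant and closed under stretching, and let (R) hold. Put $T=1500\,mr$. For every $p\in\mathcal P$ and every $L>0$,*

$$\frac1{2\pi}\int_{|t|\ge T}|f|^2\,dt\le C\,mr\{Lr+1-Q_p(L)\}.\tag{4.1}$$

*The sinc estimator with $h=1/T$ satisfies (1.1), with $\delta=1-Q_p(L)$, for all $n$, $p$ and $L$ simultaneously.*

**Proof.** Let $\delta=1-Q_p(L)$, and take $\varphi$ from Theorem 2 for the pair $(2L,\delta)$. For $1\le s\le2$, the stretched density lies in $\mathcal P(2L,\delta)$ and has characteristic function $f(st)$. Thus (3.1) gives

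$$\frac1{2\pi s}\int\{1-\varphi(t/s)\}|f(t)|^2\,dt\le b,\qquad b=1056\,mr(228Lr+\delta).$$

Multiply by $1/s$ and integrate over $1\le s\le2$. We obtain $(2\pi)^{-1}\int w|f|^2\le b\log2$, where

$$w(t)=\int_1^2\frac{1-\varphi(t/s)}{s^2}\,ds=\frac12-\frac1{|t|}\int_{|t|/2}^{|t|}\varphi(u)\,du\ge0.$$

Since $\int_0^\infty\varphi\le114\pi mr$, we have $w(t)\ge\frac14$ for $|t|\ge T$. The left side of (4.1) is therefore at most $4b\log2$, which proves (4.1). The second term of (2.2) equals $T/(\pi n)\le Cmr/n$. $\square$

For such classes, Corollaries 1 and 2(a) therefore hold with the sinc kernel.

The sinc estimator has MISE of order $1/n$ when $f$ has bounded support; see Ibragimov and Khas'minskii (1982), and Theorem 11 of Hjort and Ushakov (1999). We obtain a converse that covers all estimators and needs no tail condition.

**Corollary.** *Let $\mathcal P$ be convex, translation invariant and closed under stretching. Its minimax MISE is $O(1/m)$ if and only if all its characteristic functions vanish outside one bounded interval.*

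**Proof.** If $r=A/m$, then $T=1500A$ does not depend on $m$. In (4.1) let $m\to\infty$ and then $L\to\infty$. The other direction follows from (2.2). $\square$

Kerkyacharian and Picard (1993) showed that a rate attained by a kernel estimator implies smoothness. The next theorem derives smoothness from a rate attained by an arbitrary estimator. It also converts that rate into a bound for the max-MSE.

**Theorem 4.** *Let $\mathcal P$ be convex, translation invariant and closed under stretching. Let $(\mathrm R_\gamma)$ hold with $\frac12<\gamma<1$, and put*

$$\sigma=\frac{2\gamma-1}{2-2\gamma}.\tag{4.2}$$

*For fixed $L$, the following hold uniformly on $\mathcal P(L,0)$.*

*(a) $\int_{|t|\ge T}|f|^2\,dt=O(T^{-2\sigma})$ for $T\ge1$.*

*(b) If $\gamma<5/6$, let $K$ be any symmetric, square integrable probability density with finite variance. With bandwidth $h=n^{1-1/\gamma}$ it gives $\mathrm{MISE}(p_n)=O(n^{-(2-1/\gamma)})$.*

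*(c) If $\gamma>2/3$, the densities have continuous versions. The sinc estimator with $h=n^{-1/(2\sigma)}$ then has*

$$\sup_x\mathrm E\{p_n(x)-p(x)\}^2=O\bigl(n^{-(3\gamma-2)/(2\gamma-1)}\bigr).$$

**Proof.** (a) With $T_m=1500Am^{1-\gamma}$, the right side of (4.1) is $CA^2Lm^{1-2\gamma}$, a constant times $T_m^{-2\sigma}$. Since $T_{m+1}\le2T_m$ and $T_m\to\infty$, the bound extends to all $T\ge T_1$. Smaller $T$ are covered by (3.2).

(b) Here $\sigma<2$. The transform of the scaled kernel differs from 1 by at most a constant times $\min(1,h^2t^2)$. Summing (a) over dyadic intervals bounds the first term of (2.1) by $O(h^{2\sigma})$. The second term is $O(1/(nh))$, and $h=n^{-1/(2\sigma+1)}$ balances the two.

(c) Here $\sigma>\frac12$. Cauchy–Schwarz on dyadic intervals gives $\int_{|t|\ge T}|f|\,dt=O(T^{1/2-\sigma})$. So the densities are continuous and uniformly bounded, and the bias is $O(h^{\sigma-1/2})$ uniformly in $x$. The variance is at most $\sup p/(\pi nh)$. The stated $h$ gives the exponent $1-1/(2\sigma)=(3\gamma-2)/(2\gamma-1)$. $\square$

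## 5. Sharpness

The examples in this section are of familiar types: a continuous analogue of the $\ell_1$ bodies of Donoho, Liu and MacGibbon (1990), and the total variation classes. The thresholding arguments follow Donoho et al. (1996) and Delyon and Juditsky (1996). We give the proofs because the upper bounds are needed on the whole line and without logarithms. The constants $c,c_1,c_2,\ldots$ are positive and depend only on the class.

We use three facts. First, let $q(t)$ be an average of $|f(t)|^2$ over a family of densities. Minimising the average of (2.1) pointwise in $\varphi$, as Watson and Leadbetter (1963) do, shows that every kernel estimator has maximal MISE over the family at least

$$\frac1{2\pi}\int\frac{q(1-q)}{1+(n-1)q}\,dt\ge\frac1{8\pi}\int_{\{q\le1/2\}}\min(q,1/n)\,dt.\tag{5.1}$$

Second, let $\chi_\tau(z)=z(1-\tau/|z|)_+$ denote soft thresholding. For a complex number $z$, a random error $\xi$ and $\nu\ge2$,

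$$\mathrm E|\chi_\tau(z+\xi)-z|^2\le4\tau|z|+4\tau^{2-\nu}\mathrm E|\xi|^\nu.\tag{5.2}$$

Indeed, the error is at most $2\min(\tau,|z|)$ when $|\xi|\le\tau$, and at most $2|\xi|$ otherwise.

Third, let $\xi$ be the centred mean of $m$ independent copies of $Y$. Rosenthal's (1970) inequality states that, for $\nu\ge2$,

$$\mathrm E|\xi|^\nu\le C_\nu\{m^{-\nu/2}(\mathrm E|Y|^2)^{\nu/2}+m^{1-\nu}\mathrm E|Y|^\nu\}.\tag{5.3}$$

In both proofs we fix $\nu$ with $\sigma(\nu-2)>2$. Note that (4.2) is equivalent to $\gamma=(2\sigma+1)/(2\sigma+2)$.

**Theorem 5.** *Let $\frac12<\gamma<1$, and define $\sigma$ by (4.2). For a sufficiently large constant $b$, let $\mathcal P$ be the class of densities with $\int|t|^\sigma|f(t)|\,dt\le b$. Then $\mathcal P$ is convex, translation invariant and closed under stretching, and it satisfies $(\mathrm R_\gamma)$. For all large $n$ and all $1\le L\le n^{2\gamma-1}$, every kernel estimator has*

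$$\sup_{\mathcal P(L,0)}\mathrm{MISE}(p_n)\ge\frac1{72\pi}\,\frac{(Ln)^{1/\gamma-1}}n.$$

**Proof.** The structural properties are immediate, and the members are bounded.

Let $f_m$ be the empirical characteristic function, and put $T_0=m^{1/(2\sigma+2)}$. Estimate $f(t)$ by $f_m(t)$ for $|t|\le T_0$. For $|t|>T_0$ use $\chi_{\tau(t)}(f_m(t))$, with $\tau(t)=m^{-1/2}(|t|/T_0)^{\sigma/2}$. Then invert the Fourier transform. By (5.2) and (5.3), $2\pi$ times the MISE is at most

$$\frac{2T_0}m+\int_{|t|>T_0}\Bigl\{4\tau(t)|f(t)|+\frac{c_1}m\Bigl(\frac{|t|}{T_0}\Bigr)^{-\sigma(\nu-2)/2}\Bigr\}dt\le\frac{c_2T_0}m+\frac{4b}{\sqrt m\,T_0^\sigma}.$$

This is a constant times $m^{-\gamma}$.

For the lower bound, let $\psi$ be an even, infinitely differentiable density supported on $[-\frac12,\frac12]$. Its transform $\tilde\psi$ is real and rapidly decreasing, and exceeds $0.87$ on $[-1,1]$. Put

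$$T=(Ln)^{1/(2\sigma+1)}=(Ln)^{1/\gamma-1},\qquad\varepsilon=LT^{-\sigma}.$$

The restriction on $L$ says exactly that $\varepsilon\le1$. For $T\le\omega\le2T$, consider the densities $L^{-1}\psi(x/L)(1+\varepsilon\sin\omega x)$. Their characteristic functions are

$$f_\omega(t)=\tilde\psi(Lt)+\frac\varepsilon{2i}\{\tilde\psi(L(t+\omega))-\tilde\psi(L(t-\omega))\}.$$

We have $\int|t|^\sigma|f_\omega|\,dt\le c_3(1+\varepsilon T^\sigma/L)=2c_3$, where $c_3$ depends only on $\psi$ and $\sigma$. So these densities lie in $\mathcal P(L,0)$ once $b\ge2c_3$.

Let $T\le t\le2T$. For large $n$, both $|\tilde\psi(Lt)|$ and $|\tilde\psi(L(t+\omega))|$ are at most $0.1$. Hence $|f_\omega(t)|^2\le\frac12$, and $|f_\omega(t)|\ge\varepsilon/3$ when $|t-\omega|\le1/L$. Averaging uniformly over $\omega$ gives

$$\frac12\ge q(t)\ge\frac{\varepsilon^2}{9LT}=\frac1{9n}.$$

Now apply (5.1). $\square$

Corollary 1(a) is thus sharp for every $\gamma$, jointly in $n$ and $L$ over this range. Taking $L=n^{2\gamma-1}$ gives a kernel risk of order at least $n^{-(2\gamma-1)}$, and $2\gamma-1<2-1/\gamma$. So some restriction on the spread of the densities is necessary.

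We turn to the classes of Hjort and Ushakov. Write $\mathbf V$ for total variation, and take derivatives in the distributional sense.

**Theorem 6.** *Let $k\ge0$ be an integer, let $v>0$, and let $\mathcal P$ be the class of densities with $\mathbf V(p^{(k)})\le v$. Then $\mathcal P$ is convex, translation invariant and closed under stretching, and it satisfies $(\mathrm R_\gamma)$ with $\gamma=(2k+2)/(2k+3)$. For some fixed $L$ and all large $n$:*

*(a) every kernel estimator has maximal MISE over $\mathcal P(L,0)$ at least $cn^{-(2-1/\gamma)}$;*

*(b) if $k\ge1$, every estimator has maximal max-MSE over $\mathcal P(L,0)$ at least $cn^{-(3\gamma-2)/(2\gamma-1)}$.*

**Proof.** The structural properties are again immediate, and $\sigma=k+\frac12$. The densities are uniformly bounded: by $v/2$ if $k=0$, and through $|f(t)|\le\min(1,v|t|^{-k-1})$ if $k\ge1$.

Take an orthonormal basis of bounded, compactly supported wavelets with $k+1$ vanishing moments (Daubechies, 1992). Count the scaling functions in level $0$. For a basis function $e$, put $z_e=\int ep$ and $w_e=\int e^2p$. Then $w_e\le c_1$, and at level $j$ we have

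$$\sup e^2\le c_12^j,\qquad\sum_ew_e\le c_12^j,\qquad\sum_e|z_e|\le c_12^{-j\sigma}.$$

The last bound follows by integrating by parts $k+1$ times, and for the scaling functions from $\int p=1$. When $2^j\le m$, (5.3) shows that the error $\xi_e$ of the empirical coefficient satisfies $\mathrm E|\xi_e|^\nu\le c_2m^{-\nu/2}w_e$.

Let $2^{j_0}$ be the largest power of two not exceeding $m^{1/(2\sigma+2)}$. We treat the levels in three groups.

- For $j\le j_0$, keep the empirical coefficients. This costs $O(2^{j_0}/m)$.
- For $2^j>m$, use zero. This costs $O(m^{-2\sigma})=O(1/m)$.
- At the remaining levels, threshold at $\tau_j=m^{-1/2}2^{(j-j_0)\sigma/2}$.

By (5.2), the third group costs at most

$$c_3\sum_{j>j_0}\Bigl\{\tau_j2^{-j\sigma}+\frac{2^j}m2^{-(j-j_0)\sigma(\nu-2)/2}\Bigr\}=O\Bigl(\frac{2^{-j_0\sigma}}{\sqrt m}+\frac{2^{j_0}}m\Bigr).$$

The total is $O(m^{-\gamma})$, which proves $(\mathrm R_\gamma)$.

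(a) Let $a=v^{-1/(k+1)}$. The $(k+1)$-fold convolution of the uniform density on $[-a,a]$ belongs to $\mathcal P$, and has $|f(t)|=|\sin(at)/(at)|^{k+1}$. Choose $T$ of order $n^{1/(2k+2)}$ so that $|f|^2\le1/(2n)$ for $|t|\ge T$. Then (5.1) gives a lower bound of order $T^{-2k-1}$, and $(2k+1)/(2k+2)=2-1/\gamma$.

(b) Fix a smooth, compactly supported density $p$ with $p(0)>0$ and $\mathbf V(p^{(k)})\le v/2$. Fix also a smooth, compactly supported $g$ with $\int g=0$, $g(0)\ne0$ and $\mathbf V(g^{(k)})\le v/2$. Let $h=n^{-1/(2k+1)}$. For large $n$, the function $p+h^kg(\cdot/h)$ is a density in $\mathcal P(L,0)$, and its $\chi^2$ distance from $p$ is $O(1/n)$. Le Cam's two-point bound gives a mean squared error of order at least $h^{2k}$ at the origin. Finally, $2k/(2k+1)=(3\gamma-2)/(2\gamma-1)$. $\square$

These classes are therefore extremal both for Corollary 1(a) and, when $k\ge1$, for Theorem 4(c).

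## 6. Discussion and applications

*6.1. The price in sample size.* Let $n^*(\varepsilon)$ be the smallest sample size with which some estimator secures MISE at most $\varepsilon$ over a convex, translation invariant class. Taking $r=1/(Ln)$ in Theorem 2 shows that, on $\mathcal P(L,0)$, a kernel estimator has

$$\mathrm{MISE}(p_n)\le\frac{2C}{Ln^2}\,n^*\Bigl(\frac1{Ln}\Bigr).$$

If the best method needs order $\varepsilon^{-1/\gamma}$ observations, with $\frac12<\gamma<1$, then for fixed $L$ the kernel method needs at most order $\varepsilon^{-\gamma/(2\gamma-1)}$. By Theorem 5 it can need that many.

*6.2. Lower bounds from one characteristic function.* Read backwards, our results give minimax lower bounds without any construction of perturbations.

Let $\mathcal P$ consist of all location mixtures of the stable density with characteristic function $\exp(-|t|^\beta)$, where $0<\beta\le2$. This density has a polynomial tail bound, and $\int\min(|f|^2,1/n)\,dt\ge2(\frac12\log n)^{1/\beta}/n$. By Corollary 2(b), no estimator improves on the order $(\log n)^{1/\beta}/n$. By (2.2), the sinc estimator with $1/h=(\log n)^{1/\beta}$ attains it. For normal mixtures this recovers a theorem of Kim (2014). It confirms that the rates Hjort and Ushakov obtain for the sinc estimator cannot be improved on normal or Cauchy location mixtures.

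*6.3. Assumptions and limitations.* Convexity cannot be dropped. In the location family of a uniform density, the midrange gives MISE $O(1/m)$, whereas (5.1) holds kernel estimators to the order $n^{-1/2}$.

The constant $C$ is far too large for numerical use, and we have not tried to reduce it. We have proved sharpness for supports of bounded length. We have not proved that the term $\delta$ in (1.1), or the exponent in Corollary 1(b), is sharp for polynomial tails.
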